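\documentclass[12pt,a4paper]{article}
\usepackage{fullpage}
\usepackage{amssymb,amsmath,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\renewcommand{\labelenumi}{(\roman{enumi})}

\def \bR {\mathbb{R}}
\def \cA {\mathcal{A}}
\def \cG {\mathcal{G}}
\def \cQ {\mathcal{Q}}
\def \gS {\mathfrak{S}}
\def \core {\mathsf{C}}
\def \mcore {\mathsf{MC}}
\def \PI {\mathsf{PI}}
\def \sel {\mathsf{S}}

\begin{document}

\title{On the preimputations induced by the $k$-additive core:\\
a short proof by a cut function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An element of the $k$-additive core of a game pays coalitions of up to $k$
players, and a sharing rule turns these payments into individual payoffs.
Grabisch and Li proved that every preimputation is obtained in this way, provided
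that $k\geq 2$ and that the rule gives a positive share to each member of each
coalition. We prove their theorem in a few lines, by adding to the desired
preimputation a multiple of a cut function. The proof is explicit, uses only the
definitions, and needs positive shares only in coalitions of two players. The
same idea gives the image of the $k$-additive core under an arbitrary sharing
rule.
\end{abstract}

\section{Introduction}
When the players of a cooperative game $v$ divide the worth of the grand
coalition, one would like each coalition $S$ to receive at least $v(S)$. The
divisions with this property form the core \cite{gil53}, and many games have
none.

The $k$-additive core of Grabisch and Miranda \cite{grmi08,migr10} keeps the
requirement, but allows payments, possibly negative, to groups of at most $k$
players. For $k\geq 2$ it is nonempty for every game \cite{migr10}. Each group
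must then split its payment according to some sharing rule, and one may ask which
individual payoffs result. The main theorem of Grabisch and Li
\cite[Th.~1]{grli11} answers that, if $k\geq 2$ and all shares are positive,
every preimputation does.

Their proof, the only one we know of, starts by quoting the nonemptiness result.
It writes the $k$-additive core as a linear system with one unknown for each
coalition of at most $k$ players, changes variables so that the individual
payoffs appear, and removes the other unknowns one after another by a lemma of
Fourier--Motzkin type.

The purpose of this note is to replace these steps by one formula. If $q_{ij}>0$
is the share of player $i$ in the pair $\{i,j\}$, then a preimputation $x$ is
induced by the game
\[
\phi(S)=x(S)+t\sum_{i\in S}\sum_{j\notin S}q_{ij},
\]
which lies in the 2-additive core when $t$ is large. There is no system to
transform and no elimination, a single game serves for all $k\geq 2$, and
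nonemptiness comes out as a consequence.

The formula owes several things to earlier work. Grabisch and Li already exploit
the fact that lowering the payment of a group, with the individual payoffs held
fixed, can only relax the constraints: this is why their elimination succeeds.
Our cut function is a positive combination of the games equal to 1 if $i\in S$
and $j\notin S$, and to 0 otherwise. One of these is used in
\cite[Example~5]{grmi08} to show that a 2-additive core is unbounded. The
quadratic expression of a cut function is classical \cite{ham65}. So is the idea
of changing a game by an element of the null space of a value, see \cite{klwe85}
for the Shapley value.

We proceed as follows. Section~\ref{sec:def} fixes the notation, and
Section~\ref{sec:pos} contains the whole proof of the main theorem. The rest is
complementary. Section~\ref{sec:any} drops the positivity assumption, and thereby
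also recovers Theorems~2 to~4 of \cite{grli11}, with a misprint in the first of
them corrected. Section~\ref{sec:mon} shows that the formula stated there for
marginal values on the monotonic $k$-additive core does not hold in general. All
references to statements of \cite{grli11} are to its arXiv version.

\section{Notations and definitions}\label{sec:def}
Let $N:=\{1,\ldots,n\}$ with $n\geq 2$. A \emph{game} is a function
$v:2^N\rightarrow\bR$ with $v(\emptyset)=0$. Its \emph{M\"obius transform} is the
unique function $m^v:2^N\rightarrow\bR$ such that
\[
v(S)=\sum_{K\subseteq S}m^v(K),\quad S\subseteq N.
\]
We identify a vector $x\in\bR^n$ with the additive game $x(S):=\sum_{i\in S}x_i$,
whose M\"obius transform is $x_i$ on $\{i\}$ and 0 elsewhere. Following
\cite{grli11}, we use these sets and mappings:
\begin{enumerate}
\item $\cG(N)$ is the space of games, and $\cG^k(N)$ is the subspace of \emph{at
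  most $k$-additive} games, those with $m^v(K)=0$ whenever $|K|>k$.
\item The set of \emph{preimputations} of $v$ is
  $\PI(v):=\{x\in\bR^n\mid x(N)=v(N)\}$.
\item The \emph{$k$-additive core} of $v$ is
\[
\core^k(v):=\{\phi\in\cG^k(N)\mid \phi(N)=v(N)\text{ and }
\phi(S)\geq v(S)\text{ for all }S\subseteq N\},
\]
and the \emph{core} is $\core(v):=\core^1(v)$.
\item A \emph{sharing function} $q$ gives, for each nonempty $K\subseteq N$,
  numbers $q(K,i)\geq 0$, $i\in N$, which sum to 1 and vanish for $i\notin K$.
  The set of sharing functions is $\cQ(N)$. For $i\neq j$ we put
  $q_{ij}:=q(\{i,j\},i)$, so that $q_{ij}+q_{ji}=1$.
\item The \emph{sharing value} $x^q:\cG(N)\rightarrow\bR^n$ is the linear mapping
\[
x^q_i(\phi):=\sum_{K\ni i}q(K,i)m^\phi(K),\quad i\in N.
\]
Equal shares, $q(K,i)=1/|K|$ for $i\in K$, give the Shapley value.
\item The \emph{selectope} \cite{hapeso77,dehape00} of $\phi$ is
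  $\sel(\phi):=\{x^q(\phi)\mid q\in\cQ(N)\}$. Thus $\sel(\core^k(v))$ is the
  union of the sets $x^q(\core^k(v))$ over $q\in\cQ(N)$.
\end{enumerate}

\section{Preimputations induced by positive sharing functions}\label{sec:pos}
Here is the theorem of Grabisch and Li. They assume $q(K,i)>0$ whenever $i\in K$,
and we need this for pairs only.

\begin{theorem}\label{th:main}
Let $q\in\cQ(N)$ satisfy $q_{ij}>0$ for all $i\neq j$. Then, for every
$v\in\cG(N)$ and every $2\leq k\leq n$,
\[
x^q(\core^k(v))=\PI(v).
\]
Consequently, $\sel\circ\core^k=\PI$.
\end{theorem}
\begin{proof}
Since shares sum to 1, the coordinates of $x^q(\phi)$ add up to
$\sum_K m^\phi(K)=\phi(N)$. Hence $x^q(\core^k(v))\subseteq\PI(v)$, whether or
not $q$ is positive.

Conversely, let $x\in\PI(v)$, and put
\[
c(S):=\sum_{i\in S}\sum_{j\notin S}q_{ij},\qquad \phi:=x+tc.
\]
We have $c(\emptyset)=c(N)=0$, and $c(S)>0$ for all other $S$. So $\phi(N)=v(N)$,
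and we can fix $t$ large enough that $\phi\geq v$. Let
$d_i:=\sum_{j\neq i}q_{ij}$. The sum $\sum_{i\in S}d_i$ consists of $c(S)$ and of
$q_{ij}+q_{ji}=1$ for each pair inside $S$, whence
\[
\phi(S)=\sum_{i\in S}(x_i+td_i)-t\binom{|S|}{2}.
\]
In other words, $m^\phi$ is $x_i+td_i$ on $\{i\}$, $-t$ on every pair, and 0
elsewhere. Therefore $\phi\in\core^2(v)\subseteq\core^k(v)$, and
\[
x^q_i(\phi)=x_i+td_i-t\sum_{j\neq i}q_{ij}=x_i,\quad i\in N.
\]

Finally, $\sel(\core^k(v))$ is a union of subsets of $\PI(v)$, and the one given
by equal shares is all of $\PI(v)$.
\end{proof}

\begin{remark}
\begin{enumerate}
\item One may read the proof as follows. Each pair borrows $t$ and hands it to
  its two members in the proportions $q$. As the debt is shared in the same
  proportions, nobody gains or loses. But when a coalition splits a pair, its
  account shows the money of its member and not the debt of the pair.
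\item The admissible values of $t$ are exactly those with
  $t\geq\max_{\emptyset\neq S\subsetneq N}\,(v(S)-x(S))/c(S)$. For the Shapley
  value, the game is $\phi(S)=x(S)+\frac{t}{2}|S|(n-|S|)$.
\item Since $\PI(v)\neq\emptyset$, we recover the result of \cite{migr10} that
  $\core^k(v)\neq\emptyset$ for $k\geq 2$.
\end{enumerate}
\end{remark}

\section{Preimputations induced by arbitrary sharing functions}\label{sec:any}
We now allow zero shares. Fix $q\in\cQ(N)$ and $k$, write
$q(K,S):=\sum_{i\in S}q(K,i)$, and define
\[
c_k(S):=\sum_{\substack{K\not\subseteq S\\ |K|\leq k}}q(K,S)\geq 0,
\quad S\subseteq N.
\]
For $k=2$ this is the cut function $c$. Call $S$ \emph{closed} (for $q$ and $k$)
if $c_k(S)=0$. This means that $S$ contains every coalition of at most $k$
players in which a member of $S$ has a positive share. Both $\emptyset$ and $N$
are closed.

\begin{theorem}\label{th:any}
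For every $q\in\cQ(N)$, every $v\in\cG(N)$ and every $2\leq k\leq n$,
\[
x^q(\core^k(v))=\{x\in\PI(v)\mid x(S)\geq v(S)\text{ for all closed }S\}.
\]
\end{theorem}
\begin{proof}
Since $q(K,S)=1$ when $\emptyset\neq K\subseteq S$, every $\phi\in\cG^k(N)$
satisfies
\begin{equation}\label{eq:id}
\sum_{i\in S}x^q_i(\phi)-\phi(S)
=\sum_{\substack{K\not\subseteq S\\ |K|\leq k}}q(K,S)m^\phi(K),
\quad S\subseteq N.
\end{equation}
If $S$ is closed, in particular if $S=N$, all the coefficients $q(K,S)$ on the
right vanish. This gives the inclusion $\subseteq$.

For the converse, let $w$ be the game whose M\"obius transform is 1 for
$1\leq|K|\leq k$ and 0 otherwise, and let $y:=x^q(w)$. For $\phi=w$, equation
(\ref{eq:id}) reads $y-w=c_k$. Thus $c_k\in\cG^k(N)$, and $x^q(c_k)=y-y=0$
because $x^q$ fixes additive games. Now take $x$ in the right-hand set. The game
$x+tc_k$ lies in $\cG^k(N)$ and has sharing value $x$. It agrees with $x$ on
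closed sets, and for large $t$ it exceeds $v$ on all other sets. Hence it belongs
to $\core^k(v)$.
\end{proof}

We apply this to two classical families. A \emph{selector} $\alpha$ chooses a
member $\alpha(K)$ of each nonempty coalition $K$. We write $\cA(N)$ for the set
of selectors, and $x^\alpha$ for the sharing value with $q(K,\alpha(K))=1$. For
$\sigma$ in the set $\gS(N)$ of permutations of $N$, let
$S_i:=\{\sigma(1),\ldots,\sigma(i)\}$, $0\leq i\leq n$. The \emph{marginal value}
is given by $p^\sigma_{\sigma(i)}(\phi):=\phi(S_i)-\phi(S_{i-1})$. This is the
sum of $m^\phi(K)$ over the coalitions $K$ whose last player in the order
$\sigma$ is $\sigma(i)$. So $p^\sigma=x^\alpha$, where $\alpha$ selects the last
player.

\begin{corollary}\label{cor:1}
Let $v\in\cG(N)$ and $2\leq k\leq n$.
\begin{enumerate}
\item For $q\in\cQ(N)$, we have $x^q(\core^k(v))=\PI(v)$ if and only if
  $\emptyset$ and $N$ are the only closed sets.
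\item For $\alpha\in\cA(N)$, the set $x^\alpha(\core^k(v))$ consists of the
  $x\in\PI(v)$ such that $x(S)\geq v(S)$ for every $S$ with the following
  property: if $2\leq|K|\leq k$ and $\alpha(K)\in S$, then $K\subseteq S$.
\item For $\sigma\in\gS(N)$,
\[
p^\sigma(\core^k(v))=\{x\in\PI(v)\mid x(S_i)\geq v(S_i),\ i=1,\ldots,n-1\}.
\]
\item We have
\[
\bigcap_{\sigma\in\gS(N)}p^\sigma(\core^k(v))
=\bigcap_{\alpha\in\cA(N)}x^\alpha(\core^k(v))
=\bigcap_{q\in\cQ(N)}x^q(\core^k(v))=\core(v).
\]
\end{enumerate}
\end{corollary}
\begin{proof}
We use Theorem~\ref{th:any} throughout.

(i) If $S\neq\emptyset,N$, then $x(S)$ is unbounded below on $\PI(v)$, so the
constraint $x(S)\geq v(S)$ excludes some preimputation.

(ii) The stated property says that $S$ is closed.

(iii) If the last player of $K$ is in $S_i$, then $K\subseteq S_i$, so $S_i$ is
closed. Any other set has a member who is preceded by a nonmember, and the pair
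they form shows that the set is not closed.

(iv) Each intersection contains the next, and the third contains $\core(v)$. The
first is contained in $\core(v)$ by (iii), since every coalition is of the form
$S_i$ for some $\sigma$.
\end{proof}

\begin{remark}
Parts (ii), (iii) and (iv) are Theorems~2, 3 and~4 of \cite{grli11}. The
statement of Theorem~2 there has $|K|\leq n$ where its proof has $|K|\leq k$, and
the latter is the correct bound. To see this, take $n=3$, $k=2$, $\alpha(N)=1$,
and $\alpha(K)=\max K$ for $K\neq N$. The bound $n$ would remove the constraint
of every $S\neq\emptyset,N$, although $\{1\}$ is closed.
\end{remark}

\section{The case of the monotonic $k$-additive core}\label{sec:mon}
The monotonic $k$-additive core $\mcore^k(v)$ consists of the $\phi\in\core^k(v)$
such that $\phi(S)\leq\phi(T)$ whenever $S\subseteq T$. Our construction does not
apply to it, since adding a large multiple of a nonzero cut function destroys
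monotonicity, and we make no claim about its image in general.

Corollary~2 of \cite{grli11} states that, when $\mcore^k(v)\neq\emptyset$, the
set $p^\sigma(\mcore^k(v))$ consists of the nonnegative vectors in the set of
Corollary~\ref{cor:1}(iii) above. The argument uses the identity
$\rho(P_1\cap P_2)=\rho(P_1)\cap\rho(P_2)$ for polyhedra $P_1,P_2$ and a linear
mapping $\rho$, which may fail if $\rho$ is not injective. The statement itself
also fails, as the following example shows.

Take $n=3$, $k=2$, and let $\sigma$ be the identity. Put $v(S)=1$ if $S$ meets
$\{2,3\}$, and $v(S)=0$ otherwise. This game is monotone and lies in $\cG^2(N)$,
so $v\in\mcore^2(v)$. Any $\phi\in\mcore^2(v)$ satisfies $v\leq\phi\leq 1$, and
therefore equals 1 on every set meeting $\{2,3\}$. Then
\[
0=m^\phi(N)=\phi(N)-\sum_{|S|=2}\phi(S)+\sum_{i\in N}\phi(\{i\})=\phi(\{1\}),
\]
so $\phi=v$. Hence $p^\sigma(\mcore^2(v))=\{(0,1,0)\}$, whereas the stated set
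also contains $(1,0,0)$.

\end{document}
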